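# On remembering subproblems in the search for maximum cliques of random graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maximum clique, Random graphs, Branch and bound, Dynamic programming, Lower bounds

**Abstract.** Züge and Carmo score an algorithm for the maximum clique problem by the number $c$ such that it examines $n^{c\lg n}$ subproblems on $\mathcal G_{n,1/2}$, and they set the goal $c<1/4$. They also consider dynamic programs, which store their subproblems and for which Pittel placed $c$ between $1/4$ and $1/2$. We ask whether the score can be lowered by reusing what has been proved about earlier subproblems. We allow arbitrary pivots, and we let a subproblem be bounded by any stored superset or any fractional cover by stored sets. If the bounding procedure is exact up to $n^\beta$ vertices and returns values above the clique number beyond that size, then with high probability the best possible score is $(1-\beta^2)/2+o(1)$. This score is attained without memory. With coloring bounds or the Lovász theta function, the best possible score is $1/2-\Theta(\lg\lg n/\lg n)$. For these bounds the constant $1/2$ persists even if one only has to prove that the clique number is $n^{o(1)}$. The results extend to every constant edge probability.

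## 1. Introduction

Branch and bound algorithms for the maximum clique problem take quasi-polynomial time on random graphs. Züge and Carmo [17] turned this fact into a method of comparison. To an algorithm $\mathcal A$ with search tree $T_{\mathcal A}(G)$ they assign the score

$$R_{\mathcal A}(G)=\frac{\lg|T_{\mathcal A}(G)|}{\lg^2 n},\qquad G\in\mathcal G_{n,1/2}.$$

Their thirteen algorithms score between $0.21$ and $0.41$ on graphs with a few hundred vertices. They propose, as a goal for algorithm design, an asymptotic score below $1/4$.

The same paper analyzes the dynamic programs of Chvátal [6] by unfolding them into trees. This removes their distinguishing feature, which is that they store their subproblems, and it suggests a question. *Can an algorithm lower its score by remembering?* A stored bound for a set of vertices applies to all its subsets, and stored bounds for several sets can be added. One entry of the table may therefore discard many large subproblems, on branches unrelated to the one that produced it.

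We show that these uses of memory leave the limiting score unchanged, whatever the pivot rule and however long the algorithm spends consulting its table. The best limiting score is determined by the size of the sets on which the bounding procedure is effective.

In Section 2, we review earlier work and define *derivations*, which describe algorithms that branch, bound and reuse stored bounds in the ways above.

In Section 3, we determine the length of a shortest derivation of the clique number of $\mathcal G_{n,p}$, for constant $p$, up to a factor $n^{O(\lg\lg n)}$ (Theorem 1). We then show that the leading term is the same for derivations of any upper bound that is $n^{o(1)}$ (Theorem 2).

In Section 4, we apply these results to the score. We close the gap in Pittel's estimate for dynamic programs. We also show that, within our model, the goal in [17] requires a bounding procedure that is effective on sets of more than $n^{1/\sqrt2}$ vertices.

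### 1.1. Definitions and notation

We write $\lg x=\log_2x$ and $\lg^2x=(\lg x)^2$. Throughout, $0<p<1$ is constant, $c_p=1/\lg(1/p)$, and $G\in\mathcal G_{n,p}$ has vertex set $V$. We assume that $n$ is large, and implicit constants may depend on $p$. An event holds *with high probability* (whp) if its probability tends to $1$.

The common neighborhood of $Q\subseteq V$ is $\Gamma(Q)$, with $\Gamma(\emptyset)=V$. We write $Q+v$ and $Q-v$ for adding and removing a vertex. The set of cliques of $G$ is $\mathcal C(G)$, and $\omega(S)$ is the clique number of $G[S]$. Whp $2\le\omega(G)\le3c_p\lg n$.

A random set $Z$ is *$\kappa$-spread* if $\mathbb P(U\subseteq Z)\le\kappa^{-|U|}$ for every set $U$. Entropy, in bits, is denoted by $H$. Finally,

$$\Phi(n,m)=\frac{c_p}{2}\left(\lg^2n-\lg^2m\right).$$

## 2. Exact solution of the maximum clique problem on random graphs

A *BB algorithm* [17] explores nodes $(Q,K)$, where $Q$ is a clique and $K\subseteq\Gamma(Q)$. It starts at $(\emptyset,V)$ and keeps the largest clique $C$ found so far. A node is a leaf if $K=\emptyset$ or $|Q|+\text{upper-bound}(G,K)\le|C|$. Otherwise a pivot $v\in K$ is chosen, and the children are $(Q+v,K\cap\Gamma(v))$ and $(Q,K-v)$. The search tree has at most $2|\mathcal C(G)|-1$ nodes [17, Corollary 1 and Lemma 3]. An *$f$-driven algorithm* [6] branches in the same way, uses no bound, and solves each distinct set $K$ once.

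Pittel [14] showed that the cost of an $f$-driven algorithm is whp between $n^{(1/4-o(1))c_p\lg n}$ and $n^{(1/2+o(1))c_p\lg n}$. Banderier et al. [4] found precise asymptotics for the expected cost of exhaustive search with no pruning and no reuse.

Lower bounds of the form $n^{\Omega(\lg n)}$ are known for tree-like resolution [5] and regular resolution [3]. The latter covers algorithms with coloring bounds, as well as Östergård's algorithm [12], which stores the clique numbers of a chain of sets. Recent work treats general resolution on specially constructed graphs [2] and a binary encoding of the problem [7]. These results do not determine the constant in the exponent, which is the quantity that the score measures.

When nothing is reused, the constant $c_p/2$ has a simple explanation. The leaves of the search tree partition the cliques, and a leaf whose set $K$ has polylogarithmic size accounts for only $n^{O(\lg\lg n)}$ of them. This count fails once large sets can be discarded by consulting a table.

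### 2.1. Derivations

A *statement* is a pair $(S,t)$, with $S\subseteq V$ and $t\ge0$ real, asserting that $\omega(S)\le t$. A *derivation* is a finite sequence of statements, each obtained by one of the following rules.

1. **Branching.** For $v\in S$, from earlier statements $(S-v,t_0)$ and $(S\cap\Gamma(v),t_1)$, infer $(S,\max\{t_0,t_1+1\})$.
2. **Covering.** Take earlier statements $(S_j,t_j)$ and weights $y_j\ge0$ such that $\sum_{j:u\in S_j}y_j\ge1$ for all $u\in S$. Infer $(S,t)$ for any $t\ge\sum_jy_jt_j$.
3. **Bounding.** Write down any true statement.

The *length* of a derivation is its number of statements. All its statements are true. In particular, $t\ge1$ whenever $S\ne\emptyset$.

Branching, together with covering by a single superset, gives Chvátal's recursive proofs [6], stated for cliques. General covering allows a linear program over the entire table to be solved at each step, although its value is not rounded.

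For integers $k\ge2$ and $1\le m\le n$, a *$(k,m)$-derivation* is a derivation that ends in $(V,k)$ and in which every statement introduced by bounding has $|S|\le m$ or $t\ge k+1$. Thus the bounding procedure may be exact on all sets of at most $m$ vertices.

A run of a BB algorithm gives a derivation of $(V,\omega(G))$ with one statement per node. Use bounding at the leaves and branching elsewhere. By induction, the statement $(K,t)$ of a node $(Q,K)$ has $t\le\omega(G)-|Q|$.

The same holds for a BB algorithm *with memory*. Such an algorithm stores the statements of finished nodes, and may also prune $(Q,K)$ when covering gives $(K,t)$ with $|Q|+t\le|C|$. An $f$-driven algorithm gives a derivation with one statement per distinct subproblem.

## 3. An average case analysis of derivations

We follow a random path backwards through a derivation, carrying a clique $Q$ such that the current set $S$ is dense in $\Gamma(Q)$. When $Q$ becomes large, we discard vertices that are not needed for this density. Eventually every vertex of $Q$ is needed. We show that each statement admits few such cliques, while the path can end at very many.

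The outline is that of bottleneck counting [9] against a prover who may forget [15], as in [3]. To obtain the exact constant, we must control every set $S$ until $\Gamma(Q)$ has nearly run out of vertices. We must also show that the choice of what to forget cannot steer $Q$ into a small family.

### 3.1. Common neighborhoods in random graphs

Let $0<\varepsilon=\varepsilon(n)\le(\lg n)^{-3}$, and put

$$d=\lg(1/\varepsilon),\qquad\kappa=\varepsilon^{-3},\qquad N_j=np^j,\qquad D_j=N_0N_1\cdots N_{j-1}.$$

A direct calculation gives

$$\lg D_j=\Phi(n,N_j)+\frac{j}{2c_p}.\tag{1}$$

Call $Q\subseteq V$ *small* if $N_{|Q|}\ge\varepsilon^{-5}$. Small sets have at most $c_p\lg n$ vertices. Define

$$\mu_Q(S)=\frac{|S\cap\Gamma(Q)|}{N_{|Q|}}.$$

The next lemma replaces a distribution by a short list of samples, as in Maurey's empirical method [13]. The list is short enough for a union bound.

**Lemma 1.** *Whp $G$ has the following properties.*

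*(i) $|\mu_Q(V)-1|\le\varepsilon$ for every small $Q$.*

*(ii) Let $Y,S\subseteq V$, and let $Z$ be any $\kappa$-spread random set, disjoint from $Y$, such that $Y\cup Z$ is always small. Then*
$$\left|\mathbb E\,\mu_{Y\cup Z}(S)-\mu_Y(S)\right|\le7\varepsilon.$$
*The sets $Y,S$ and the distribution of $Z$ may depend on $G$.*

**Proof.** For small $Q$, the variable $|\Gamma(Q)|$ is binomial with mean $(1-|Q|/n)N_{|Q|}$, and $|Q|/n\le\varepsilon/2$. By Chernoff's bound, (i) fails for $Q$ with probability $\exp(-\Omega(\varepsilon^{-3}))$. There are $2^{O(\lg^2n)}$ small sets, so (i) holds whp.

Let $q_0$ be the largest size of a small set. Fix a small $Y$, and put

$$N=N_{|Y|},\qquad j=q_0-|Y|,\qquad M=\lceil\varepsilon^{-2}p^{-j}\rceil.$$

Since $p^{-j}=N/N_{q_0}\le\varepsilon^5N$, we have $M\le2\varepsilon^3N$. Fix sets $Z_1,\dots,Z_M$, each disjoint from $Y$ and of size at most $j$. Define

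$$F(u)=\frac1M\sum_ip^{-|Z_i|}\mathbf 1[u\in\Gamma(Z_i)],\qquad\Delta=\frac1{M^2}\sum_{i,i'}\left(p^{-|Z_i\cap Z_{i'}|}-1\right).$$

The set $U=Y\cup\bigcup_iZ_i$ has at most $(M+1)q_0\le\varepsilon N$ vertices. For $u\notin U$, the variable $F(u)$ has mean $1$ and variance $\Delta$, and it is independent of the event $u\in\Gamma(Y)$. Hence the variables

$$X_u=\mathbf 1[u\in\Gamma(Y)]\,(1-F(u))^+,\qquad u\notin U,$$

have mean at most $p^{|Y|}\sqrt\Delta$. They are independent and lie in $[0,1]$, so $\mathbb Ee^{X_u}\le e^{2\mathbb EX_u}$ and

$$\mathbb P\Big(\sum_uX_u>2N\sqrt\Delta+\varepsilon N\Big)\le e^{-\varepsilon N}.$$

For each $Y$ there are at most $(n+1)^{Mq_0}\le e^{\varepsilon N/2}$ lists, and $\varepsilon N\ge\varepsilon^{-4}$. Therefore whp, for every $Y$ and every list,

$$\sum_{u\in\Gamma(Y)}(1-F(u))^+\le(2\sqrt\Delta+2\varepsilon)N.$$

By (i), both $|\Gamma(Y)|$ and $\sum_{u\in\Gamma(Y)}F(u)$ are within $\varepsilon N$ of $N$. It follows that $\sum_{u\in\Gamma(Y)}(F(u)-1)^+\le(2\sqrt\Delta+4\varepsilon)N$. Summing $F(u)-1$ over $S\cap\Gamma(Y)$, we obtain, for every $S$,

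$$\Big|\frac1M\sum_i\mu_{Y\cup Z_i}(S)-\mu_Y(S)\Big|\le2\sqrt\Delta+4\varepsilon.\tag{2}$$

Now fix a graph for which (2) always holds, and let the $Z_i$ be independent copies of $Z$. The diagonal terms contribute at most $p^{-j}/M\le\varepsilon^2$ to $\Delta$. For $i\ne i'$,

$$\mathbb E\,p^{-|Z_i\cap Z_{i'}|}=\mathbb E\sum_{J\subseteq Z_i}(1/p-1)^{|J|}\,\mathbf 1[J\subseteq Z_{i'}]\le\Big(1+\frac1{p\kappa}\Big)^{q_0}\le1+\varepsilon^2.$$

Thus $\mathbb E\Delta\le2\varepsilon^2$. Taking expectations in (2) proves (ii), since $2\sqrt2+4<7$. □

From now on we assume that $G$ has these properties. Call a small set $Q$ *essential for $S$* if

$$\mu_Y(S)<\mu_Q(S)-7\varepsilon\qquad\text{for every }Y\subsetneq Q.$$

The next proof uses the standard passage to a spread link, familiar from work on sunflowers [1].

**Lemma 2.** *For every $S$ and $q$, at most $\kappa^q$ sets of size $q$ are essential for $S$.*

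**Proof.** Suppose there are more. Choose a maximal set $Y$, with $|Y|\le q$, that is contained in more than $\kappa^{q-|Y|}$ of them. Then $|Y|<q$. Let $Q$ be uniform among those that contain $Y$. By maximality, $Q\setminus Y$ is $\kappa$-spread, so Lemma 1 gives $\mathbb E\mu_Q(S)\le\mu_Y(S)+7\varepsilon$. This contradicts the fact that every such $Q$ is essential. □

### 3.2. A random path through a derivation

Fix a $(k,m)$-derivation of length $\ell$, and suppose that $\varepsilon\le1/(100k^2)$. Let $q$ be the largest integer with $N_q\ge m\varepsilon^{-5}$, and assume that $q\ge1$.

A *position* $(S,t,Q)$ consists of a statement of the derivation and a clique $Q$ with $|Q|\le q$. It is *$\rho$-heavy* if $\mu_Q(S)>0$ and $t\le\rho\,\mu_Q(S)$. In that case $t\ge1$ and $\mu_Q(S)\le1+\varepsilon$, so $\rho>1/2$.

**Lemma 3.** *Let $(S,t,Q)$ be $\rho$-heavy, with $\rho\le k$ and $|Q|<q$. There is a set $A\subseteq\Gamma(Q)$, with $|A|\ge N_{|Q|}/(16k^2)$, such that for each $v\in A$ some statement $(S',t')$ of the derivation satisfies*

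$$\mu_{Q+v}(S')>7\varepsilon\qquad\text{and}\qquad t'\le(\rho-\tfrac12)\left(\mu_{Q+v}(S')-7\varepsilon\right).$$

**Proof.** Put $N=N_{|Q|}$ and $h=\lceil N/(8k^2)\rceil$. We move backwards through the derivation, recording vertices, until $h$ have been recorded. We keep denoting the current statement by $(S,t)$. We maintain a nonempty set $W\subseteq S\cap\Gamma(Q)$, initially equal to $S\cap\Gamma(Q)$, such that after $i$ vertices have been recorded,

$$|W|/t\ge N/\rho-i.$$

While $i<h$, the right side is at least $N(1/\rho-1/(8k^2))\ge N/(\rho+1/4)$. Hence

$$1\le t\le(\rho+\tfrac14)\,\mu_Q(W).\tag{3}$$

It follows that $t<k+1$ and $|W|\ge N/(k+1)>m$. So the current statement was not introduced by bounding.

Suppose it was obtained by covering. Then $\sum_jy_j|W\cap S_j|\ge|W|$ and $\sum_jy_jt_j\le t$. Some premise therefore has $W\cap S_j\ne\emptyset$ and $|W\cap S_j|/t_j\ge|W|/t$. Move to it, and replace $W$ by $W\cap S_j$.

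Suppose it was obtained by branching on $v$. If $v\in W$, record $v$, together with the set $W_v=W$ and the premise $(S\cap\Gamma(v),t_1)$. In either case, move to $(S-v,t_0)$ and replace $W$ by $W-v$. This set is nonempty, so $1\le t_0\le t$. The ratio $|W|/t$ thus falls by at most $1$, and it can fall only when a vertex is recorded.

Each move leads to an earlier statement, and a move is always available while $i<h$. So $h$ vertices are recorded. They are distinct, and their sets $W_v$ are nested.

Call a recorded vertex *bad* if $\mu_{Q+v}(W_v)<\mu_Q(W_v)-8\varepsilon$. Group the bad vertices by the value of $\lfloor\mu_Q(W_v)/\varepsilon\rfloor$, which gives at most $2/\varepsilon$ groups. If $W^*$ is the smallest set $W_v$ in a group, then every $v$ in the group satisfies

$$\mu_{Q+v}(W^*)\le\mu_{Q+v}(W_v)<\mu_Q(W^*)-7\varepsilon.$$

A uniform vertex from a group of size at least $\kappa$ would be a $\kappa$-spread singleton, contradicting Lemma 1. So there are at most $2\varepsilon^{-4}\le N/(16k^2)$ bad vertices. Let $A$ consist of the other recorded vertices.

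For $v\in A$, let $(S',t')$ be the recorded premise, and put $w=\mu_Q(W_v)$. Then $\mu_{Q+v}(S')\ge w-8\varepsilon$. By (3), $w\ge1/(k+1)>15\varepsilon$. Using (3) again, with $w\le16/15$ and $15\varepsilon k\le1/5$, we get

$$t'\le(\rho+\tfrac14)w-1\le(\rho-\tfrac12)w-\tfrac15\le(\rho-\tfrac12)(w-15\varepsilon).\qquad\square$$

We now define the path. It starts at the $k$-heavy position $(V,k,Q_0)$, with $Q_0=\emptyset$. In round $i$, apply Lemma 3 with $\rho=k-(i-1)/2$ to obtain a set $A_i$. Choose $x_i\in A_i$ uniformly, move to the corresponding statement $(S',t')$, and put $Q'=Q_{i-1}+x_i$. There are three cases.

- If $|Q'|<q$, set $Q_i=Q'$.
- If $|Q'|=q$ and $Q'$ is essential for $S'$, set $Q_i=Q'$ and stop.
- Otherwise, choose $Q_i\subsetneq Q'$ with $\mu_{Q_i}(S')\ge\mu_{Q'}(S')-7\varepsilon$.

All choices other than the $x_i$ follow a fixed deterministic rule. After round $i$ the position is $(k-i/2)$-heavy, so the path stops in some round $\tau<2k$. Note that $q\le\tau$.

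Let $\mathcal B$ be the set of possible values of $Q_\tau$. Each is essential for the set of some statement, so Lemma 2 gives

$$\ell\ge\kappa^{-q}|\mathcal B|.\tag{4}$$

Let $r_i$ be the round in which the vertex chosen in round $i$ is discarded, with $r_i=\infty$ if it is never discarded. Each $r_i$ has at most $2k$ possible values.

### 3.3. The cost of an exact solution

**Lemma 4.** $|\mathcal B|\ge D_q\,(128k^4)^{-2k}$.

**Proof.** Fix $B\in\mathcal B$ and a sequence $(r_1,\dots,r_\tau)$. The sequence determines the sizes $s_i=|Q_i|$. Every path with this sequence has probability at most

$$\prod_{i=1}^{\tau}\frac{16k^2}{N_{s_{i-1}}}=\prod_{i=1}^{\tau}\frac{16k^2D_{s_{i-1}}}{D_{s_{i-1}+1}}.$$

We count those that end in $B$ by going backwards in time. There are $q!$ ways to assign the vertices of $B$ to the rounds with $r_i=\infty$. The vertices discarded in round $i$ extend the clique $Q_i$ to a clique of size $s_{i-1}+1$. By Lemma 1(i), they can be chosen, in order, in at most

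$$(1+\varepsilon)^{s_{i-1}+1-s_i}\,D_{s_{i-1}+1}/D_{s_i}$$

ways. When we multiply the count by the probability, the factors $D_j$ telescope to $1/D_q$. The result is at most $q!\,(32k^2)^{2k}/D_q$.

Both $q!$ and the number of sequences are at most $(2k)^{2k}$. Hence $\mathbb P(Q_\tau=B)\le(128k^4)^{2k}/D_q$. Summing over $B$ proves the lemma. □

**Theorem 1.** *Let $a>0$ be constant. Whp the following hold for all $1\le m\le n$.*

*(i) For every $2\le k\le a\lg n$, every $(k,m)$-derivation has length at least $2^{\Phi(n,m)}\,n^{-O(\lg\lg n)}$. The implicit constant depends only on $a$ and $p$.*

*(ii) There is an $(\omega(G),m)$-derivation of length at most $2^{\Phi(n,m)}\,n^{O(1)}$ that uses no covering and uses no statement twice as a premise.*

**Proof.** Take $\varepsilon=(\lg n)^{-3}$. If $N_1<m\varepsilon^{-5}$, then $\Phi(n,m)=O(d\lg n)$ and (i) is trivial. Otherwise $q\ge1$ and $\lg N_q\le\lg m+O(d)$, so (1) gives

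$$\lg D_q\ge\Phi(n,m)-O(d\lg n).\tag{5}$$

Part (i) follows from (4), (5) and Lemma 4, since $d=3\lg\lg n$ and $q,k=O(\lg n)$.

For (ii), branch until $|K|\le m$, and then introduce $(K,\omega(K))$ by bounding. Every internal node $(Q,K)$ has $|\Gamma(Q)|>m$, and each clique $Q$ occurs in at most $n+1$ nodes. So it suffices to count the cliques with $|\Gamma(Q)|>m$. By Markov's inequality, whp there are at most $n^2D_i$ cliques of size $i$, for every $i$.

If $m<2\varepsilon^{-5}/p$, then $\lg^2m=O(\lg n)$. It is enough in this case that $\max_i\lg D_i\le\frac{c_p}2\lg^2n+O(\lg n)$.

Otherwise, let $j$ be least with $N_j\le m/2$. Sets of size $j$ are small, so they have at most $m$ common neighbors. Thus only sizes $i<j$ matter. For these, $N_i>m/2$, and (1) gives $\lg D_i\le\Phi(n,m)+O(\lg n)$. □

### 3.4. The cost of weaker bounds

Lemma 4 pays for every round of the path, and it is useless when $k\ge\lg^2n$. For larger $k$ we need to pay only for the rounds that influence the final clique. We first restate Lemma 1 in terms of entropy. Put $\gamma=(\lg n)/d$. Since $n\ge\varepsilon^{-5}$, we have $\gamma\ge1$.

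**Lemma 5.** *Let $Y$ and $Z$ be as in Lemma 1(ii). Let $x$ be a random vertex, jointly distributed with $Z$, such that $x\in\Gamma(Y\cup Z)$ always. Then*

$$\lg N_{|Y|}-H(x)\le\gamma\left(\mathbb E\lg N_{|Y\cup Z|}-H(x\mid Z)+4\right).$$

**Proof.** Put $g(u)=(N_{|Y|}\,\mathbb P(x=u))^{1/\gamma}$. Then $0\le g\le1/\varepsilon$ and

$$\gamma\,\mathbb E\lg g(x)=\lg N_{|Y|}-H(x).$$

Extend $\mu_Q$ linearly from sets to functions. Since $g\le1+g^\gamma$, we have $\mu_Y(g)\le3$. Applying Lemma 1(ii) to the level sets of $g$ and integrating gives $\mathbb E\mu_{Y\cup Z}(g)\le10$.

For each value $z$ of $Z$, concavity of the logarithm gives

$$\mathbb E[\lg g(x)\mid Z=z]+H(x\mid Z=z)\le\lg\sum_{u\in\Gamma(Y\cup z)}g(u)=\lg N_{|Y\cup z|}+\lg\mu_{Y\cup z}(g).$$

Average over $z$, and use concavity once more together with $\lg10<4$. □

In the next proof we reveal a few discarded vertices so that the rest of the path becomes spread. This is an entropy version of the density-restoring partitions of [8].

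**Lemma 6.** *If $d^2\ge16\lg n\lg k$, then $\lg|\mathcal B|\ge\lg D_q-2qd$.*

**Proof.** Call the triples $(i,r_i,x_i)$, for $i\le\tau$, the *tokens* of the path, and let $X$ be the set of these tokens. A *selection* assigns to each path a subset $\Sigma\subseteq X$ that contains the $q$ tokens with $r_i=\infty$. Choose a selection minimizing $H(\Sigma)-4d\,\mathbb E|\Sigma|$. Comparison with the selection of just those $q$ tokens gives

$$H(\Sigma)\le\lg|\mathcal B|+q\lg(2k)+4d\,\mathbb E(|\Sigma|-q).\tag{6}$$

*The unselected vertices are spread.* Fix a value $\sigma$ of $\Sigma$ and a nonempty set $J$ of triples disjoint from $\sigma$. Suppose that $\pi=\mathbb P(J\subseteq X\mid\Sigma=\sigma)>0$. Modify the selection by adding $J$ whenever $\Sigma=\sigma$ and $J\subseteq X$. This increases $\mathbb E|\Sigma|$ by $\mathbb P(\Sigma=\sigma)\,\pi|J|$. It increases $H(\Sigma)$ by at most $\mathbb P(\Sigma=\sigma)\,\pi\lg(e/\pi)$. Minimality therefore gives $\pi\le e\,\varepsilon^{4|J|}$.

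A vertex belongs to at most $4k^2$ possible triples, and $4ek^2\varepsilon\le1$. Hence, given $\Sigma=\sigma$, the set of vertices that occur in $X\setminus\sigma$ is $\kappa$-spread.

*The selected vertices have large entropy.* Let $\Theta$ be the set of pairs $(i,r_i)$ of the selected tokens. Encoding its size and then its elements gives

$$H(\Theta)\le3\lg(2k)\,\mathbb E|\Sigma|.\tag{7}$$

A subscript $\theta$ will denote conditioning on $\Theta=\theta$. We write $i\in\theta$ if round $i$ occurs in $\theta$. For $i>\tau$, let $A_i$ consist of one dummy symbol $x_i$. For $1\le i\le2k$, put

$$\delta_i(\theta)=\mathbb E_\theta\lg|A_i|-H_\theta(x_i\mid x_1,\dots,x_{i-1})\ge0.$$

Without conditioning, $x_i$ is uniform in $A_i$ given its predecessors. The chain rule thus gives

$$\sum_i\mathbb E\,\delta_i(\Theta)=H(X)-H(X\mid\Theta)=H(\Theta).\tag{8}$$

Fix $\theta$ and $i\in\theta$. Define

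$$\xi_i=(x_j:j\in\theta,\ j<i),\qquad Y_i=\{x_j:j\in\theta,\ j<i\le r_j\},\qquad Z_i=Q_{i-1}\setminus Y_i.$$

The size of $Y_i$ depends only on $\theta$. Given $\theta$ and $\xi_i$, the set $Y_i$ is fixed. The set $Z_i$ is then $\kappa$-spread, because its vertices come from unselected tokens and the conditioning event is determined by $\Sigma$.

Apply Lemma 5 and average over $\xi_i$. Given $\theta$, both $\xi_i$ and $Z_i$ are determined by $x_1,\dots,x_{i-1}$. Also, $N_{|Q_{i-1}|}\le16k^2|A_i|$. We obtain

$$\lg N_{|Y_i|}-H_\theta(x_i\mid\xi_i)\le\gamma\left(\delta_i(\theta)+\lg(16k^2)+4\right).$$

Sum over $i\in\theta$ and average over $\theta$. By (7) and (8),

$$\mathbb E\sum_{i\in\Theta}\lg N_{|Y_i|}-H(\Sigma\mid\Theta)\le\gamma(5\lg k+11)\,\mathbb E|\Sigma|\le d\,\mathbb E|\Sigma|.\tag{9}$$

*Comparison of the two estimates.* The number of selected tokens in the current clique starts at $0$ and ends at $q$. It can increase only in a round $i\in\theta$, and then only from $|Y_i|$ to $|Y_i|+1$. So each of $0,\dots,q-1$ occurs among the sizes $|Y_i|$. Every remaining $i\in\theta$ has $\lg N_{|Y_i|}\ge5d$, since $Y_i$ is small. Therefore

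$$\sum_{i\in\theta}\lg N_{|Y_i|}\ge\lg D_q+5d(|\theta|-q).$$

With (9), this gives $H(\Sigma)\ge\lg D_q+4d\,\mathbb E(|\Sigma|-q)-qd$. The lemma now follows from (6) and $\lg(2k)\le d$. □

**Theorem 2.** *Let $2\le k=k(n)\le n$. Whp, for all $1\le m\le n$, every $(k,m)$-derivation has length at least*

$$2^{\Phi(n,m)}\,n^{-O(\sqrt{\lg n\lg k})}.$$

**Proof.** Take $d=9\sqrt{\lg n\lg k}$. Then $\varepsilon\le(\lg n)^{-3}$ and $\varepsilon\le k^{-9}\le1/(100k^2)$. As in Theorem 1, the claim is trivial if $N_1<m\varepsilon^{-5}$, and otherwise (5) holds. By (4) and Lemma 6,

$$\lg\ell\ge\lg D_q-5qd\ge\Phi(n,m)-O(d\lg n).\qquad\square$$

## 4. Consequences for the experimental methodology

Let $\bar\vartheta(K)$ be the Lovász theta function of the complement of $G[K]$. It lies between the clique number and the fractional chromatic number of $G[K]$ [11]. Call a bounding procedure *conventional* if its value on $K$ is always at least $\lfloor\bar\vartheta(K)/2\rfloor$.

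This includes $|K|$, the maximum degree plus one, every coloring bound, and $\lfloor\bar\vartheta(K)\rfloor$ itself. It also includes the refinements of coloring in [10,16]. These subtract one unit for each of several disjoint groups of at least two color classes, so they at most halve the bound. All the kinds of bound benchmarked in [17] are thus conventional.

**Lemma 7.** *Whp every nonempty $K\subseteq V$ satisfies $|K|=O(\bar\vartheta(K)^2\lg n)$.*

**Proof.** Let $M_K$ be the matrix indexed by $K$ with zero diagonal, entry $1$ on non-edges, and entry $1-1/p$ on edges. By [11, Theorem 3 and Corollary 2],

$$\vartheta(G[K])\le1+\|M_K\|\qquad\text{and}\qquad\vartheta(G[K])\,\bar\vartheta(K)\ge|K|.$$

The entries above the diagonal are independent, bounded and centered. For a fixed unit vector $x$, Hoeffding's inequality gives $\mathbb P(|x^{\mathsf T}M_Kx|>y)\le2e^{-\Omega(y^2)}$. For each $s$, take a union bound over the at most $n^s$ sets of size $s$ and over a $1/4$-net of at most $9^s$ unit vectors. This shows that whp $\|M_K\|=O(\sqrt{|K|\lg n})$ for all $K$, and the lemma follows. □

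Consequently, a derivation of $(V,k)$ with conventional bounds is a $(k,m)$-derivation for some $m=O(k^2\lg n)$.

**Corollary 1.** *Whp every $f$-driven algorithm, and every BB algorithm with conventional bounds, with or without memory, examines*

$$n^{\frac{c_p}2\lg n-\Theta(\lg\lg n)}$$

*subproblems. This holds simultaneously for all pivot rules. For $f$-driven algorithms, only distinct subproblems are counted.*

**Proof.** For the lower bound, apply Theorem 1(i) with $k=\omega(G)$ and $m=O(\lg^3n)$.

For the upper bound, there are at most $2|\mathcal C(G)|$ subproblems, and $\mathbb E|\mathcal C(G)|\le\sum_iD_i/i!$. If $i\le\frac{c_p}2\lg n$, then (1) gives $\lg D_i\le\frac{3c_p}8\lg^2n+O(\lg n)$. For larger $i$ we have $i!\ge n^{\Omega(\lg\lg n)}$ and $\lg D_i\le\frac{c_p}2\lg^2n+O(\lg n)$. Markov's inequality completes the proof. □

Thus the upper end of Pittel's interval is the correct one, even when stored subproblems may stand in for their subsets. For $p=1/2$, all these algorithms have score $1/2-\Theta(\lg\lg n/\lg n)$. The values measured in [17] may still rank algorithms usefully at a given size, but they are not estimates of distinct limits.

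The next consequence describes what the goal in [17] requires.

**Corollary 2.** *Let $p=1/2$, and let $0<c<1/2$ be constant. Whp every derivation of $(V,\omega(G))$ of length at most $n^{c\lg n}$ introduces, by bounding, a statement $(S,t)$ with*

$$t<\omega(G)+1\qquad\text{and}\qquad|S|\ge n^{\sqrt{1-2c}-o(1)}.$$

*The exponent $\sqrt{1-2c}$ is best possible.*

**Proof.** If $m=n^\beta$, then $\Phi(n,m)=\frac12(1-\beta^2)\lg^2n$. Apply the two parts of Theorem 1. □

For $c<1/4$, the bounding procedure must therefore certify a logarithmic bound on some set of more than $n^{1/\sqrt2}$ vertices. Conventional procedures do so only on sets of $O(\lg^3n)$ vertices.

Finally, we determine how far the required bound can be relaxed before the score drops.

**Corollary 3.** *Consider derivations of $(V,k)$ with conventional bounds. If $3c_p\lg n\le k=n^{o(1)}$, then whp the shortest has length $n^{(c_p/2+o(1))\lg n}$. If $k=\lceil n^\delta\rceil$, where $0<\delta<1$ is constant, then whp the shortest has length at most $n^{(c_p(1-\delta)^2/2+o(1))\lg n}$.*

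**Proof.** In the first case, the lower bound follows from Theorem 2 with $m=n^{o(1)}$. The upper bound follows from Corollary 1 and one covering step.

In the second case, split $V$ into $\lfloor k/(3c_p\lg n)\rfloor$ nearly equal parts, each of size $n^{1-\delta+o(1)}$. Derive the clique number of each part by exhaustive branching, and add the results by covering. Whp their sum is at most $k$. The clique count in the proof of Corollary 1, applied to each part, bounds the length. □

## 5. Conclusion

We asked whether the reuse of solved subproblems can lower the score of a maximum clique algorithm on random graphs. For reuse through inclusion and fractional covering, it cannot change the limit. When the bounding procedure is exact up to $m$ vertices and ineffective beyond that size, the optimal number of subproblems is $2^{\Phi(n,m)}$ up to a factor $n^{O(\lg\lg n)}$.

Our bounds concern derivations as defined in Section 2.1. They do not cover general resolution, the rounding of fractional covers, or table lookups up to isomorphism. Within the model, two questions remain. The first is whether memory can save a superpolynomial part of the factor $n^{O(\lg\lg n)}$ left by Theorem 1. The second is the exact exponent for deriving $\omega(G)\le n^\delta$. With conventional bounds, Theorem 2 and Corollary 3 place it between $c_p/2-O(\sqrt\delta)$ and $c_p(1-\delta)^2/2$.
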